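# A nucleation theory of memorization in local Bayesian diffusion models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a local diffusion model, each pixel is denoised from a window around it. The posterior over $n$ training images collapses once a window carries $\ln n$ nats, and this collapse has been identified with the onset of memorization. We analyze the generative process itself and prove that, when windows overlap, memorization is a separate and much later transition. For large $d$-dimensional images with decaying correlations, $d\ge2$, the stochastic sampler starts to memorize when the signal-to-noise ratio of a window is of order
$$(\ln n)^{2d+1}/(\ln\ln n)^{2d}.$$
For ordinary images the exponent is therefore 5 rather than 1. Before this point, no training image contributes more than a vanishing share to any pixel. At the transition, a droplet of one training image nucleates and overruns the canvas, and the output is an exact copy. We also treat windows of $\Theta(\ln n)$ pixels at low noise, with Markov random field data at any temperature. There the generated image singles out no training image, even when the mutual information exceeds $\ln n$ by an arbitrarily large constant factor.

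## 1 Introduction and related work

A diffusion model that follows the exact score of its training set can only return training images. Biroli, Bonnaire, De Bortoli and Mézard [1] used the random energy model [2, 3] to locate the time at which it commits to one of them. Kamb and Ganguli [4] and Niedoba et al. [5] showed that restricting each pixel to a local window produces new images, and that these closely resemble the outputs of trained networks.

Hunt, Kamb and Ganguli [6] joined the two lines of work in their theory of Bayesian information restricted diffusion (BIRD) models. They found that a pixel's posterior over $n$ training images loses its entropy when the mutual information $I$ between its observation and the clean image reaches $\ln n$. They proposed $I=\ln n$ as the boundary between generalization and memorization.

That criterion is derived for an observation drawn from the *forward* process. For the global empirical score this suffices, because the forward and reverse processes have the same law. With overlapping windows they do not. The reverse process is then a feedback loop among pixels that hold different posteriors and all reuse the same data. Whether a collapsed posterior leads to a copied image is a question about this loop.

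Existing results do not answer it. The fixed-point theorem of [4] assumes convergence and does not say how much of a training image is reproduced. Ambrogioni [7] and Neogi and Iqbal [8] study local reverse dynamics by expanding near the symmetric or pure-noise state. Gottwald et al. [9] bound the sampling error when the local score is estimated accurately, which fails after collapse. Our main contributions are:

(1) We locate the memorization transition of the stochastic reverse process up to a constant factor, at $(\ln n)^{2d+1}/(\ln\ln n)^{2d}$ (Theorem 3.1). The result holds for every training set that satisfies a deterministic incoherence condition.

(2) We describe both sides. Between collapse and memorization there is a wide phase in which each pixel concentrates on very few training images, but keeps exchanging them and copies none. At the transition, a single image captures every pixel.

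(3) We show that the deterministic sampler also passes $I=\ln n$ without copying any window-sized patch (Proposition 3.2).

(4) In the limit where $\ln n$ is proportional to the window volume, we prove that crossing $I=\ln n$ causes no memorization at any fixed noise level, for Markov random fields with no mixing assumption (Theorem 4.1).

These results are consistent with the entropy formula of [6] and with its conclusions about denoising a noised training image. They show that its boundary does not govern generation. The droplet picture is borrowed from metastability in kinetic Ising models [10], and the geometry of chance matches from the theory of Gaussian extremes [11]. All proofs are in the appendices.

## 2 Overall framework

Fix integers $d\ge2$ and $M\ge2$. Images live on the torus $\mathbb T=(\mathbb Z/ML\mathbb Z)^d$, with $L$ odd. Pixel $x$ observes the cube $\Omega_x$ of side $L$ centered at $x$, which contains $m=L^d$ pixels. The training images are $\varphi^1,\dots,\varphi^n$, and $\ell=\ln n$.

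### 2.1 The reverse process of a local BIRD model

Let $\sigma^2$ be the noise-to-signal ratio. We use $\tau=\sigma^{-2}$ as time and write the noisy image, rescaled to unit signal amplitude, as $Y/\tau$ [12]. The posterior of pixel $x$ and its denoised value are
$$w_i(x)=\frac{e^{H_i(x)}}{\sum_je^{H_j(x)}},\qquad H_i(x)=\langle Y,\varphi^i\rangle_{\Omega_x}-\frac\tau2\big(\|\varphi^i\|^2_{\Omega_x}-m\big),\qquad \hat\varphi_x=\sum_iw_i(x)\varphi^i_x. \tag{1}$$
This is the local score machine of [4], the basic spatially local BIRD model. In these variables the reverse SDE is
$$dY_x=\hat\varphi_x\,d\tau+dW_x,\qquad Y(0)=0, \tag{2}$$
with independent Brownian motions $W_x$.

The natural clock is the signal-to-noise ratio of a whole window,
$$s=m\tau=L^d/\sigma^2 .$$
For pixels of unit variance $I\le s/2$, with asymptotic equality for independent pixels as $\tau\to0$. The boundary of [6] then reads $s=2\ell$. Integrating (2) gives
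$$\frac{Y_x}{\tau}=\sum_ia_i(x,s)\,\varphi^i_x+\frac{W_x}{\tau},\qquad a_i(x,s)=\frac1s\int_0^sw_i(x,s')\,ds' .$$
Thus $a_i(x,s)$ is the *share* of pixel $x$ that has been copied from image $i$.

### 2.2 Incoherent training sets

**Definition 2.1.** Fix $B<\infty$ and let $K=(2d+1)(4d+3)$. A training set is *incoherent* if $|\varphi^i_x|\le B$, $L\ge\ell^K$, and for all $i,j$ and all axis-parallel boxes $Q$,
$$\big|\langle\varphi^i,\varphi^j\rangle_Q-\delta_{ij}|Q|\big|\le \ell^{-K}m .$$

For bounded independent pixels with mean 0 and variance 1, Hoeffding's inequality gives incoherence with high probability once $L\ge\ell^{K+1}$.

Incoherence also holds with high probability, for $L\ge L_0(n)$, for independent samples of any bounded stationary ergodic field with mean 0, variance 1 and covariance $\Sigma(x)\to0$. The diagonal terms converge by the ergodic theorem. The others have variance $\sum_{x,y\in Q}\Sigma(x-y)^2=o(m^2)$. By boundedness, a finite net of boxes suffices. This class allows slowly decaying power-law correlations.

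## 3 The memorization transition of the reverse process

**Theorem 3.1.** Let $s_n=\ell^{2d+1}/(\ln\ell)^{2d}$. There are constants $c,C>0$, depending only on $d,M,B$, such that the following holds for every sequence of incoherent training sets with $n\to\infty$. With probability tending to one, there are a time $s_*\in[cs_n,Cs_n]$ and an index $i_*$ with these properties.

(a) *Nothing is copied before $s_*$.* For $2\ell\le s\le s_*$, we have $\max_{i,x}a_i(x,s)\le\ell^{-1+o(1)}$.

(b) *One image is copied after $s_*$.* For all $s\ge s_*$ and all $x$, we have $w_{i_*}(x,s)\ge1-1/n$. The output $\lim_{\tau\to\infty}Y/\tau$ equals $\varphi^{i_*}$.

(c) *The posterior collapses long before $s_*$.* Fix $\epsilon>0$. For $(2+\epsilon)\ell\le s\le cs_n$, every pixel's posterior has entropy $O(\ln\ln n)$. Yet $\max_iH_i(x,s)=(1+o(1))\sqrt{2\ell s}$, which is the value attained by pure noise.

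### 3.1 Why the exponent is $2d+1$

Here is the intuition. The best of $n$ chance matches scores about $u=\sqrt{2\ell s}$. Moving the window by a fraction $\varepsilon$ of its side refreshes a fraction $\varepsilon$ of the noise, and so does increasing $s$ by a fraction $\varepsilon$. Either change lowers that score by order $\varepsilon u$. An image that leads by $\varepsilon u$ therefore wins on a space-time region of relative volume $\varepsilon^{d+1}$.

Each pixel writes only to itself, so these wins raise the image's score by $\varepsilon^{d+1}s$. The lead sustains itself when $\varepsilon^ds\gtrsim u$. The largest lead that chance supplies has $\varepsilon\asymp(\ln\ell)/\ell$, which gives $s\asymp s_n$.

With disjoint tiles in place of sliding windows, a winner writes to its whole tile at once. Each tile then runs an ordinary empirical score model and commits at $s=2\ell$ [1]. The two samplers give each pixel the same amount of information, so information alone does not determine memorization.

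For $d=2$, collapse occurs at the patch scale $L=\sigma\sqrt{2\ln n}$, whereas memorization occurs at
$$L\asymp\sigma\,\frac{(\ln n)^{5/2}}{(\ln\ln n)^2}.$$

### 3.2 Deterministic sampling

The probability flow version of (2) is $Y=\sqrt\tau\,\big(Z+\int_0^\tau\hat\varphi\,d\sqrt{\tau'}\big)$, with $Z$ standard Gaussian. Its noise is never refreshed, and collapse produces a mosaic whose pieces are much smaller than a window.

**Proposition 3.2.** For the probability flow and incoherent training sets, the following holds with probability tending to one. For all $i$ and all $2\ell\le s\le c\,\ell^{2d-1}/(\ln\ell)^{2d-2}$, the set $\{x:w_i(x,s)\ge\ell^{-2d-1}\}$ has diameter at most $CL(\ln\ell)/\ell$.

## 4 Overlapping windows prevent memorization at low noise

Theorem 3.1 concerns large windows, whose transition occurs at high noise. We now let $\ln n$ be proportional to $m$, so that the noise per pixel can be small.

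Let $\mu\propto\exp\sum_VU_V(\varphi_V)$ be a Markov random field on $\{\pm1\}^{\mathbb T}$. Assume that the sets $V$ have uniformly bounded diameter and that $\sum_{V\ni x}\|U_V\|_\infty\le J$ for a fixed $J$. Put $h=\ln(1+e^{-2J})$, so that every pattern on $k$ pixels has probability at most $e^{-hk}$. The training images are independent samples from $\mu$.

**Theorem 4.1.** Let $L\to\infty$ with $\ell/m\to R\in(0,h)$, and fix $\bar\tau<\infty$ and $\zeta>0$. Let $F(y)$ be any measurable family of sets of images, chosen independently of the training set, with $\mu(F(y))\le n^{-1-\zeta}$ for every $y$. Then the solution of (2) satisfies
$$\mathbb P\big(\text{some training image lies in }F(Y(\bar\tau))\big)\to0 .$$

In the terminology of [13], the generated image does not single out any training image. For example, choose $\delta_0\in(0,1/2)$ with binary entropy below $h-R$. Then, with high probability, every window of $\operatorname{sign}Y(\bar\tau)$ differs from the same window of every training image in at least $\delta_0m$ pixels.

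Meanwhile, Fano's inequality gives $I\ge hm/2$ for large $\bar\tau$. The ratio $I/\ln n$ can thus be made arbitrarily large by taking $R$ small.

The proof compares the sampler with one that omits a single training image, as in stability analyses of diffusion models [14]. An image that matches the trajectory in only one small region has little influence on it. An image with little influence is in turn unlikely to match anywhere else.

## 5 Discussion

Posterior collapse and memorization coincide for the global empirical score. Overlapping windows separate them by a nucleation barrier, and the position of the second transition depends on the spatial dimension of the data.

Our results are asymptotic and concern a fixed window size, without translation equivariance. The exponent $K$ is not optimized, and we make no numerical claim at practical dataset sizes. The conclusion that one image wins everywhere uses that the canvas is a bounded number of windows wide. For the probability flow we prove only a lower bound on the time of memorization. Whether trained networks memorize by nucleation remains open.

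# Appendices

## A Notation and background

"Whp" means with probability tending to one. Constants $c,C$ may change between occurrences. Appendices B–D use the following notation.

- $\bar\Phi$ is the standard Gaussian tail, and $\lambda$ solves $n\bar\Phi(\sqrt\lambda)=1$. Thus $\lambda\sim2\ell$, $\lambda\le2\ell$ and $ne^{-\lambda/2}\asymp\sqrt\lambda$.
- $\Lambda=\ln\lambda$, $S=\lambda^{2d+1}$, $T=\lceil\Lambda^{7d}\rceil$, $\theta_0=\Lambda^{1/4}$ and $\theta_1=\Lambda^{1/3}$. For fixed $C$, we have $\Lambda^C\ll e^{\theta_0}$, $e^{C\theta_0}\ll e^{\theta_1}$ and $e^{C\theta_1^2}=\lambda^{o(1)}$.
- Time is $v=\lambda\ln s$ for $1\le s\le S$, and a dot denotes $d/dv$.
- Length is measured in units of $L/\lambda$ pixels, so a window has side $\lambda$. The integral $\int dx$ gives each pixel mass $\lambda^d/m$.
- Space-time points are written $p=(x,v)$, and distances are in the sup norm.
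- $g=\sqrt{s/\lambda}$ is the unit of score, and $\gamma=g/\lambda^d$ is the strength of the feedback. The range $s\asymp s_n$ is the range $\gamma\asymp\Lambda^{-d}$.

We use the standard inequalities of Slepian, Dudley and Borell [15]. We also use hypercontractivity [16] in the following form. If $X,X'$ are jointly Gaussian standard vectors, of any dimension, whose cross-covariance has operator norm at most $\eta$, then
$$\mathbb P(X\in E,\,X'\in E')\le\big(\mathbb P(X\in E)\,\mathbb P(X'\in E')\big)^{1/(1+\eta)}. \tag{3}$$

## B The scores form a Gaussian landscape with feedback

Let $q\asymp S^4$ be odd. Cut $\mathbb T$ into $(Mq)^d$ blocks whose sides are within one pixel of $L/q$. For each block $Q$, the process
$$\beta_{i,Q}=\sqrt m\,\langle W,\varphi^i\rangle_Q/\|\varphi^i\|_Q$$
is a standard Brownian motion in $s$. Different blocks are independent. By incoherence, for $i\neq j$ the correlation of $\beta_{i,Q}$ and $\beta_{j,Q}$ is at most $\eta=O(S^{-3})$ in absolute value. By (3), events $E_i,E_j$ determined respectively by the families $\beta_i,\beta_j$ satisfy
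$$\mathbb P(E_i\cap E_j)\le(1+o(1))\,\mathbb P(E_i)\mathbb P(E_j)+n^{-3}. \tag{4}$$

Define
$$e_i(x,v)=g^{-1}q^{-d/2}\sum_Q\beta_{i,Q}(s)-\lambda ,$$
where the sum runs over the cube of $q^d$ blocks centered at the block of $x$. When measuring distances, we identify each pixel with the position of its block in the regular grid of mesh $\lambda/q$. The fields $e_i$ have a common stationary law, with mean $-\lambda$ and covariance $\lambda-\Delta$, where
$$\Delta(p,p')=\lambda\Big[1-e^{-|v-v'|/2\lambda}\prod_{k=1}^d\big(1-|x_k-x'_k|/\lambda\big)_+\Big]\asymp\min(|p-p'|,\lambda).$$

Let $\tilde w_i$ be $w_i$ rounded to 0 when $w_i<1/S$ and to 1 when $w_i>1-1/S$. Image $i$ is *active* where $\tilde w_i>0$, and is *born* at its first active time $v\ge0$. Its feedback is
$$\rho_i(x,v)=\frac1{gm}\int_1^s\sum_{y\in\Omega_x}\tilde w_i(y,s')\,ds' .$$
Define $r_i(v)$ by the same formula with $\mathbb T$ in place of $\Omega_x$. Then $0\le\rho_i\le r_i$, both $g\rho_i$ and $gr_i$ are nondecreasing, and
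$$\dot r_i=\gamma\int\tilde w_i\,dx-\frac{r_i}{2\lambda}. \tag{5}$$

**Lemma B.1.** Whp, uniformly in $i$, $x$ and $1\le s\le S$,
$$H_i/g-\lambda=e_i+\rho_i+O(1/g),\qquad \max_je_j\ge2-\theta_0 . \tag{6}$$

*Proof.* Put $G_i(x)=\langle W,\varphi^i\rangle_{\Omega_x}$. By (1), (2) and incoherence,
$$H_i(x)=G_i(x)+\int_0^s\frac1m\sum_{y\in\Omega_x}\sum_jw_j(y)\varphi^j_y\varphi^i_y\,ds'+O(S^{-2}). \tag{7}$$
Moving $x$ by $k$ pixels changes $O(km/L)$ pixels of its window. By the inequalities of Dudley and Borell, whp every $G_i$ therefore oscillates by at most $C\sqrt{S\lambda/q}$ within every block, at all $s\le S$. The integral in (7) oscillates by at most $CS/q$. Hence the vector $w(y)$ varies within a block by at most $C\sqrt{S\lambda/q}$ in total variation.

Replace $w$ in (7) by a constant vector on each block. This costs $CS\sqrt{S\lambda/q}=o(1)$. Apply incoherence to each intersection of a block with $\Omega_x$, at a total cost $CSq^d\ell^{-K}=o(1)$. The integral becomes $m^{-1}\int_0^s\sum_{y\in\Omega_x}w_i(y)\,ds'+o(1)=g\rho_i+O(1)$.

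At a fixed pixel, $G_i-g(e_i+\lambda)$ is a Brownian motion with variance rate $O(1/q)$. Whp it is $o(1)$ for all $i$ at one chosen pixel in each block, and hence everywhere. This proves the first claim.

For the second, consider the grid of all blocks and all times in $\lambda^{-5}\mathbb Z$. It has $\lambda^{O(1)}$ points. Except with probability $n^{-2}$, a given $e_i$ moves by $O(\lambda^{-2})$ between consecutive grid times. At a fixed grid point, Slepian's inequality compares $(e_j+\lambda)/\sqrt\lambda$ with $\sqrt{1-\eta}\,Z_j+\sqrt\eta\,Z_0$, for independent standard Gaussians $Z_j$. It gives
$$\mathbb P(\max_je_j<3-\theta_0)\le\mathbb P(|Z_0|>\lambda)+\exp(-ce^{\theta_0}).$$
This is smaller than every power of $1/\lambda$. ∎

By (6), wherever image $i$ is active,
$$e_i+r_i\ge2-\theta_0-C\Lambda/g. \tag{8}$$

**Lemma B.2.** There is a constant $C_1$ such that, except with probability $\lambda^{-10}/n$, the field $e=e_i$ is *regular* in the following sense. For all points $p_0,p,p'$ and all $t\in\frac14\mathbb Z$ with $|t|\le\lambda$,
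$$e(p_0)+t\big(e(p')-e(p)\big)\le C_1\Lambda+\Gamma,\qquad \Gamma=t\big(\Delta(p_0,p)-\Delta(p_0,p')\big)+t^2\Delta(p,p'). \tag{9}$$

*Proof.* The left side is Gaussian with mean $-\lambda$ and variance $\lambda+2\Gamma$. Its exponential has mean $e^{-\lambda/2+\Gamma}\le C\sqrt\lambda\,e^\Gamma/n$. Apply Markov's inequality and a union bound on the grid of Lemma B.1, and then use the continuity estimate stated there. ∎

All pathwise arguments below take place on the event that (6) holds and every $e_i$ is regular.

Write $\hat e(v)=\max_xe(x,v)$. An *anchor* is a point $p_0=(x_0,v_0)$ with $e(p_0)\ge-\Lambda$. Regularity has three consequences.

**(R1)** We have $e\le C_1\Lambda$. For $\Lambda\le u\le c\lambda$, the space-time set $\{e\ge-u\}$ has diameter at most $Cu$.

This follows from (9) with $p=p_0$ and $t=1/2$.

**(R2)** Given an anchor, suppose that $|v-v_0|\le\lambda$, and that either $v'=v$ or $v'\ge v\ge v_0$. With $\delta=|x-x_0|+v'-v$,
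$$-C(\Lambda+\delta)\le e(x,v')-\hat e(v)\le C\Lambda-c\min(\delta,\lambda).$$

To see this, take $p=(x_0,v)$ and $p'=(x,v')$. Then $\Delta(p_0,p')-\Delta(p_0,p)=e^{-|v-v_0|/2\lambda}\Delta(p,p')$. The choices $t=-1$ and $t=1/4$ give the two bounds with $e(p)$ in place of $\hat e(v)$. The upper bound with $v'=v$ also shows that $\hat e(v)-e(p)\le C\Lambda$.

**(R3)** Given an anchor, $|e(p)-e(p')|=o(1)$ whenever $|p-p'|\le\Lambda^{-3}$.

Take $t=\pm\lceil\Lambda^2\rceil$ and use that $\Delta$ is Lipschitz.

## C No image is copied below the threshold

**Lemma C.1.** There is $c_->0$ with the following property. Let $k_-$ be the last integer time with $\gamma\le c_-\Lambda^{-d}$. An image born at a time $v_0\le k_-$ is active only in a space-time set of diameter $C\Lambda\max(1,1/g(v_0))$. It has $r_i\le C\Lambda$ whenever $g\ge1$.

*Proof.* Let $u=C\Lambda\max(1,1/g(v_0))$, which is $o(\lambda)$ because $g\ge\lambda^{-1/2}$. While $r_i\le u$, (8) confines the active points to $\{e_i\ge-2u\}$. This set has diameter at most $Cu$ by (R1). So (5) gives
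$$r_i\le C\gamma(v_0)u^{d+1}.$$
If $g(v_0)\ge1$, then $\gamma u^d\le Cc_-$. Otherwise $\gamma u^d\le C\Lambda^dg^{1-d}\lambda^{-d}=o(1)$. For small $c_-$ we obtain $r_i\le u/2$, so $r_i$ never reaches $u$. Finally, $g$ changes by a factor $1+o(1)$ while the image is active, and $gr_i$ is constant afterwards. This gives the last assertion. ∎

*Proof of Theorem 3.1(c).* In this range $g\ge\sqrt{1+\epsilon/2}$ and every $r_i\le C\Lambda$. By (6) and (R1), $\max_iH_i=g(\lambda+O(\Lambda))$, and the same holds with the feedback removed. Moreover $w_i^{1/g}\le\lambda^Ce^{e_i}$.

Since $\mathbb E\sum_ie^{e_i(p)}\asymp\sqrt\lambda$, the grid argument gives $\sum_ie^{e_i}\le\lambda^C$ everywhere, whp. Shannon entropy is at most the Rényi entropy of order $1/g$, which equals $(1-1/g)^{-1}\ln\sum_iw_i^{1/g}=O(\Lambda)$. ∎

*Proof of Proposition 3.2.* The proof of Lemma B.1 applies for all $0<s\le S$, with $W$ replaced by $\sqrt\tau Z$ and $ds'$ replaced by $\sqrt s\,d\sqrt{s'}$. The latter measure also has total mass $s$. Now $e_i$ does not depend on time. Starting the feedback integral at $s=0$, we obtain (6) and (8), with $dr_i/dg=\lambda^{1-d}\int\tilde w_i\,dx$. By (R1),
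$$\frac{dr_i}{dg}\le C\lambda\min\Big(1,\Big(\frac{\Lambda}{g\lambda}\Big)^d\Big)+C\lambda^{1-d}(\Lambda+r_i)^d .$$
The first term has integral $O(\Lambda)$ because $d\ge2$. Hence $r_i=O(\Lambda)$ for $g\le c(\lambda/\Lambda)^{d-1}$. When also $g\ge1$, (8) and (R1) confine the active pixels to a set of diameter $C\Lambda$. ∎

## D A single image nucleates and takes over

We compare each image with a scalar equation in which its competitors are replaced by a constant level. We then show that attempts at nucleation are far apart in time, that each is resolved quickly, and that one succeeds.

### D.1 Comparison with a constant background

Let $k_+$ be the first integer time with $\gamma\ge C_+\Lambda^{-d}$, where $C_+$ is chosen in Lemma D.3. We work on $[k_--\lambda,k_++\lambda]$. This interval has length $O(\lambda)$, and on it $\gamma\asymp\Lambda^{-d}$ and $g\gg\lambda$.

Let $\chi(y)=\min(1,y_+)$. The *solo equation at level $b$* is
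$$\dot r=\gamma\int\chi\big(e(x,v)+r-b\big)\,dx-\frac r{2\lambda}. \tag{10}$$
Its right side is Lipschitz in $r$, so the comparison principle applies. We call $\hat e+r$ the *height*. The true process has three properties.

**(F1)** $\tilde w_i\le\chi(e_i+r_i+\theta_0)$, by (8). So $r_i$ is a subsolution of (10) at level $-\theta_0$.

**(F2)** $\tilde w_i=1$ wherever $e_i+\rho_i\ge1+\max_{j\ne i}(e_j+r_j)$. This follows from (6) and $g\gg\lambda$.

**(F3)** There is $c_0>0$ such that, until $r_i$ exceeds $c_0\lambda$, we have $\rho_i=r_i$ wherever $e_i+r_i\ge0$. Indeed, such points and all earlier active points lie in $\{e_i\ge-2c_0\lambda\}$. By (R1), this set has diameter less than $\lambda/3$.

Consequently, until $r_i$ exceeds $c_0\lambda$, it is a supersolution at level $b\ge0$ whenever every $j\neq i$ has $e_j+r_j\le b-1$ on the set $\{e_i+r_i\ge b\}$.

**Lemma D.1 (Runaway).** There is $A=C_2\Lambda$, with $C_2$ independent of $C_+$, such that the following holds. Let $e$ be regular with an anchor at time $v_0$. Let $r\ge0$ be a supersolution at level $b$ from a time $v_1\in[v_0,v_0+\sqrt\lambda]$ until it reaches $c_0\lambda$. If its height at $v_1$ is at least $b+A$, then it reaches $c_0\lambda$ by time $v_1+\Lambda$.

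*Proof.* Put $y=r-r(v_1)+A/2$. For large $C_2$, (R2) gives $e+r-b\ge1+y-C|x-x_0|$ on $[v_1,v_1+\Lambda]$. Thus $\dot y\ge c\gamma y^d-1\ge c'\Lambda^{-d}y^d$. Since $d\ge2$, this inequality forces blow-up within time $C\Lambda/C_2^{d-1}\le\Lambda$. ∎

We take $C_2>C_1$, and large enough that images born before $k_-$ have height at most $A$.

A *period* is an interval $[k,k+T]$ with $k$ an integer. A solution *grows* in this period if it reaches $r(k)+\gamma(k)T$.

**Lemma D.2 (Amplification).** There is a constant $\kappa$ such that the following holds. Let $e$ be regular, with an anchor within time $\sqrt\lambda$ of $k$, and let $0\le b\le\Lambda$. Let $r$ solve (10) at a level that is at least $-\theta_0$ on $[k,k+1]$ and at least $b+\kappa$ afterwards. Let $r'$ solve it at level $b$, with $r'(k)=r(k)\ge0$. If $r$ grows in the period, then the height of $r'$ reaches $3A$ in the period.

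*Proof.* By comparison, we may take the two levels of $r$ to be exactly $-\theta_0$ and $b+\kappa$. Suppose that the height of $r'$ stays below $3A$. Let $U,U'$ be the integrals in (10) for $r,r'$, and put $D=r'-r$. Then
$$\dot D=\gamma(U'-U)-D/2\lambda .$$
While $D\ge-\Lambda$, the height of $r$ is $O(\Lambda)$. So (R2) gives $\gamma U\le C_3$, for a constant $C_3$ independent of $\kappa$. Hence $D\ge-C_3$ on $[k,k+1]$. Set $\kappa=C_3+3$. After time $k+1$, the bound $D\ge-C_3$ implies $U'\ge U$, so this bound persists.

Consider a time after $k+1$ at which $U>0$. The function $e+r-b-\kappa$ is positive somewhere, and by (R2) it is below $-2$ far away. By (R3), it lies in $[-2,0]$ on some ball of radius $\Lambda^{-3}$. On that ball the integrand of $U$ is 0 and the integrand of $U'$ is 1. Thus $U'-U\ge c\Lambda^{-3d}$.

Let $v_1$ be the first time at which $r=r(k)+\gamma(k)T$. Since $\dot r\le C_3\mathbf 1_{U>0}$, we have $U>0$ on a subset of $[k+1,v_1]$ of length at least $c\gamma T$. Therefore
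$$D(v_1)\ge c\gamma^2\Lambda^{-3d}T-C_3\gg\Lambda .$$
The height of $r$ at $v_1$ is nonnegative, because $U>0$ at times arbitrarily close to $v_1$. So the height of $r'$ exceeds $3A$, a contradiction. ∎

### D.2 The rate of nucleation attempts

Let $\pi_k(b)$ be the probability that the solution at level $b$ with $r(k)=0$ grows in $[k,k+T]$. Image $i$ *qualifies at $k$* if this event occurs for $e_i$ with $b=-\theta_0$. It is *strong at $k$* if the event occurs with $b=\theta_0+2+\kappa$. A strong image also qualifies.

**Lemma D.3.** For large $C_+$ there is a deterministic integer $k_*\in(k_-,k_+]$ such that, with $k_{**}=k_*+2\lambda/T$,
$$n\pi_k(-\theta_0)\le\frac{e^{C\theta_0}}\lambda\quad(k_-\le k\le k_{**}),\qquad n\pi_k(\theta_0+2+\kappa)\ge\frac{e^{\theta_0}}\lambda\quad(k_*\le k\le k_{**}). \tag{11}$$

*Proof.* *Changing the time.* The function $\tilde r=r/\gamma(k)$ solves
$$\dot{\tilde r}=e^{(v-k)/2\lambda}\int\chi\big(e+\gamma(k)\tilde r-b\big)\,dx-\tilde r/2\lambda ,$$
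and growth means that $\tilde r$ reaches $T$. By stationarity and comparison, $\pi_k(b)$ is nondecreasing in $k$. For $0\le k'-k\le3\lambda/T$ we have $(\gamma(k')-\gamma(k))T\le1$, and hence
$$\pi_{k'}(b)\le\pi_k(b-1). \tag{12}$$

*Changing the level.* Let $N$ be the standardized value of $\sum_Q\beta_{i,Q}$ at time $k$, summed over all blocks. On the period,
$$e=\sqrt\lambda\,M^{-d/2}e^{-(v-k)/2\lambda}N+e^\circ ,$$
with $e^\circ$ independent of $N$. For $0\le u\le\Lambda$, increasing $N$ by $2M^{d/2}u/\sqrt\lambda$ raises $e$ by at least $u$. On $\{|N|\le3\sqrt\lambda\}$, it lowers the density of $N$ by a factor of at most $e^{Cu}$. Therefore
$$\pi_k(b+u)\ge e^{-Cu}\big(\pi_k(b)-n^{-3}\big). \tag{13}$$

*The endpoints.* On a regular field, the proof of Lemma C.1 bounds the solution started at $k_-$ by $C\Lambda\ll\gamma T$. So $n\pi_{k_-}(-\theta_0)\le\lambda^{-10}$.

Now fix $p_0=(x_0,k_+)$. The event $e(p_0)\in[\Lambda/4,\Lambda/4+1]$ has probability at least $c\lambda^{-1/4}/n$. Write
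$$e(p)=e(p_0)-\big(1+e(p_0)/\lambda\big)\Delta(p_0,p)+Z(p),$$
where $Z$ is centered and independent of $e(p_0)$. By Dudley's inequality, $|Z|\le C\sqrt\Lambda$ within distance $\Lambda$ of $p_0$ with probability at least $1/2$. On these two events, $e\ge1$ within distance $c\Lambda$ of $p_0$. The height of the solution then reaches $c\gamma\Lambda^{d+1}\ge cC_+\Lambda$, which exceeds $A$ for large $C_+$. If $e$ is also regular, the solution grows by Lemma D.1. So $n\pi_{k_+}(-\theta_0)\ge\lambda^{-1/2}$.

Let $k_*$ be the first $k\ge k_-$ with $n\pi_k(-\theta_0)\ge e^{C_4\theta_0}/\lambda$. For large $C_4$, (13) gives the second bound in (11). Applying (12) and (13) at $k_*-1$ gives the first. ∎

### D.3 The other images

Call $i$ a *seed* if it is born in $[k,k+1)$ for an integer $k\in[k_-,k_{**}]$ at which it qualifies.

**Lemma D.4.** On $[k_--\lambda,k_{**}]$, every image that is not a seed has $r_j\le T$ and height at most $A$.

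*Proof.* Unborn images, and images born before $k_-$, are covered by (R1) and Lemma C.1. Suppose that $j$ is born in $[k,k+1)$ and does not qualify at $k$. By (F1), $r_j$ lies below the solo solution, so $r_j<\gamma(k)T$ on the period. By (R1), all points with $e_j\ge-2\gamma(k)T$ occur before $k+T/2$. After that time the image is inactive and has negative height. If its height had reached $A$ earlier, Lemma D.1 would make the solo solution grow. ∎

Call $j$ *$\theta$-high near a point* if there are $p,p'$ within distance $T^2$ of that point with
$$\tfrac12\big(e_j(p)+e_j(p')\big)+\tfrac14\Delta(p,p')\ge\theta .$$

**Lemma D.5.** Let $\theta\in\{\theta_0,\theta_1\}$. An image is $\theta$-high near a given point with probability at most $\Lambda^Ce^{-\theta}/n$. If it is neither $\theta$-high there nor a seed, then $e_j+r_j\le\theta+1$ within distance $2T$ of that point, up to time $k_{**}$.

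*Proof.* There are $\Lambda^{O(1)}$ pairs of unit cubes that can contain $p,p'$. Fix one pair, with points $p_1,p_1'$ in its two cubes, and put $\Delta_1=\Delta(p_1,p_1')$. The variable $X=\frac12(e(p_1)+e(p_1'))$ has mean $-\lambda$ and variance $\varsigma^2=\lambda-\Delta_1/2$. Since $u^2/2\varsigma^2\ge u-\varsigma^2/2$, the density of $X+\Delta_1/4$ at any $y$ is at most $C\lambda^{-1/2}e^{-\lambda/2-y}\le Ce^{-y}/n$.

On the two cubes, regression on $X$ gives
$$\tfrac12\big(e(p)+e(p')\big)=X+O(1/\lambda)(X+\lambda)+Z(p,p').$$
Here $Z$ is independent of $X$, and $\mathbb Ee^{\sup Z}\le C$ by the inequalities of Dudley and Borell. Also $|X+\lambda|\le3\lambda$ except with probability $n^{-3}$. Integrating over $Z$ and summing over the pairs proves the first claim.

For the second, suppose that $e_j(p)+r_j>\theta+1$ at a point $p$ within distance $2T$. Then $e_j(p)\ge-T$ by Lemma D.4, and $r_j>1$ because $e_j(p)<\theta$. By (8) and (R1), all earlier active points lie within $o(\lambda)$ of $p$. There (F1) applies, so they lie within $CT$ of $p$. Until $r_j$ reaches 1, active points have $e_j\ge-\theta_0-1$. As $j$ is not $\theta$-high, they are within $C\theta$ of one another. So $r_j\le C\gamma\theta^{d+1}=o(1)$, a contradiction. ∎

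### D.4 Attempts are isolated and short

Consider the pairs $(i,k)$ such that $i$ qualifies at $k\in[k_-,k_{**}]$. By (11), their expected number is at most $e^{C\theta_0}$. For each pair, the first point from time $k$ onward at which $e_i\ge-\theta_0$ is an anchor. Denote its block by $x_{i,k}$, breaking ties by a fixed rule. A period starting at $v$ is *$\theta$-crowded* for the pair if some $j\ne i$ is $\theta$-high near $(x_{i,k},v)$.

We establish four events, each of which holds whp.

**(E1)** *No two different images qualify at times within $\sqrt\lambda$ of each other.*

By (4) and (11), the expected number of violations is at most $\lambda^{-1/2}e^{C\theta_0}+o(1)$.

**(E2)** *Some image is strong at a time $k\in[k_*,k_*+\lambda/T]$ whose period is not $\theta_0$-crowded.*

Let $Z$ count the pairs $(i,k)$, with $k\in k_*+T^2\mathbb Z$ in this range, for which $e_i$ is regular and strong at $k$. By (R1), each image is counted at most once. By (11), $\mathbb EZ\ge ce^{\theta_0}/T^3\to\infty$. By (4), $\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2$, so $Z\ge\mathbb EZ/2$ whp.

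Now sum over the possible values of $x_{i,k}$, and use (4) and Lemma D.5. The expected number of counted pairs whose period is crowded is at most $\Lambda^Ce^{-\theta_0}\mathbb EZ+o(1)=o(\mathbb EZ)$. This proves (E2).

For the last two events, consider an image $i$ and a period starting at $v$. Let $N$ be the standardized increment of $\sum_Q\beta_{i,Q}$ over $[v,v+1]$. Conditionally on the past of $W$ at time $v$, we can write $e_i=\psi N+e^\circ$ on the period, with $e^\circ$ independent of $N$. The coefficient $\psi\ge0$ depends only on time, and equals $(1+o(1))M^{-d/2}$ after $v+1$.

Call the period *kicked* if $N\ge5M^{d/2}\theta_1$. This has probability $f\ge e^{-C\theta_1^2}$. Let $\mathcal G$ be the event that the solo solution at level $-\theta_0$, started from the true value $r_i(v)$, grows in the period. Let $\mathcal G_1$ be the same event with $N$ replaced by 1. Call the period *decisive* in either of two cases:

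1. $\mathbb P(\mathcal G\mid\text{past})\le1/2$, and $\mathcal G$ fails.
2. $\mathbb P(\mathcal G\mid\text{past})>1/2$, the period is kicked, and $\mathcal G_1$ holds.

The event $\mathcal G$ is increasing in $N$. So when its conditional probability exceeds $1/2$, that of $\mathcal G_1$ is at least $1/2-\bar\Phi(1)>1/4$. Also $\mathcal G_1$ is conditionally independent of $N$. Every period is therefore decisive with conditional probability at least $f/4$. Put $N_0=\lceil\Lambda^2/f\rceil=\lambda^{o(1)}$.

**(E3)** *For each qualifying pair $(i,k)$, one of the periods starting at $k+T,k+2T,\dots,k+N_0T$ is decisive.*

Qualification is determined by time $k+T$. So the expected number of exceptions is at most $e^{C\theta_0}e^{-\Lambda^2/4}=o(1)$.

**(E4)** *None of these periods is both kicked and $\theta_1$-crowded.*

Kicks depend only on $\beta_i$ and are independent of qualification at $k$. By (4) and Lemma D.5, the expected number of exceptions is at most $e^{C\theta_0}N_0f\Lambda^Ce^{-\theta_1}+o(1)=o(1)$.

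### D.5 Proof of Theorem 3.1(a) and (b)

Assume (E1)–(E4).

**Each seed quickly dies or reaches height $3A$.** A seed *dies* if its height stays below $-\theta_0$ from some time on, so that it is inactive by (F1). Take the seeds born before $k_*+3\lambda/(2T)$ in order of birth. We show inductively that each one, born in $[k,k+1)$, dies or reaches height $3A$ by time $k+(N_0+1)T$. We stop at the first seed that reaches height $3A$.

By (E1), during $[k,k+\lambda^{1/4}]$ all earlier seeds are dead and all later seeds are unborn. Suppose that the height of the current seed $i$ stays below $3A$. Then (R2) gives $r_i\le\lambda^{o(1)}$, and confines $\{e_i+r_i\ge0\}$ to within $C\Lambda$ of $x_{i,k}$. Consider a decisive period, starting at $v$.

In case 1, (F1) shows that $r_i$ gains less than $\gamma(v)T$ during the period. By (R2), its height from time $v+T$ onward is at most
$$3A+\gamma(v)T+C\Lambda-cT<-\theta_0 .$$
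So the seed dies.

In case 2, the event $\mathcal G_1$ says that the solution for the actual field $e_i$ grows at the time-dependent level $-\theta_0+(N-1)\psi$. This level is at least $-\theta_0$, and after $v+1$ it is at least $\theta_1+2+\kappa$. By (E4) and Lemma D.5, $r_i$ is a supersolution at level $\theta_1+2$. Lemma D.2 then forces its height to reach $3A$, contrary to our supposition.

**Some seed reaches height $3A$.** Otherwise all heights stay below $3A$, and all $r_j\le\lambda^{o(1)}$, through the end of the period in (E2). During that period, (E1) shows that every seed other than the strong image is dead or unborn. By Lemma D.5, the feedback of the strong image is a supersolution at level $\theta_0+2$. Lemma D.2 again gives a contradiction.

**That seed spreads over the torus.** Let $i$ be the first seed to reach height $3A$, and let its birth lie in $[k,k+1)$. Until time $k+\lambda^{1/4}$, every other image has height at most $A$. By (F2), $\tilde w_i=1$ wherever $e_i+\rho_i\ge A+1$. By (F3) and Lemma D.1, $r_i$ reaches $c_0\lambda$ within a further time $\Lambda$. By (R2) and (F3), we then have $\tilde w_i=1$ on a ball of radius $c\lambda$ for the next $\Lambda$ units of time.

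Suppose that $\tilde w_i=1$ on a ball of radius $u\ge c\lambda$ for one unit of time. Every window centered in the concentric ball of radius $u+\lambda/4$ meets it in volume at least $c\lambda^d$. At those centers,
$$\rho_i\ge c\gamma\lambda^d\gg\lambda ,$$
because $d\ge2$. On the other hand, $e_i\ge-C\lambda$ everywhere by (R2). So the larger ball is captured and stays captured. After $O(M)$ steps we have $H_i-H_j\ge\lambda^2$ for all $x$ and all $j\ne i$.

**Capture is permanent.** Define the stopping time $s_*$ as the first time at which some image $i_*$ has this lead of $\lambda^2$ everywhere. We have shown that whp it occurs no later than the capture above, so $s_*\le Cs_n$.

While the lead is at least $\lambda^2/2$, we have $w_{i_*}\ge1-1/n$ at every pixel. The drift of $H_{i_*}-H_j$ per unit of $s$ is then
$$\frac1{2m}\|\varphi^{i_*}-\varphi^j\|^2_{\Omega_x}+o(1)=1+o(1).$$
By the strong Markov property and the inequalities of Dudley and Borell,
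$$\sup_{j,\,x,\,s'\le u}|G_j(x,s_*+s')-G_j(x,s_*)|\le u/16$$
for all $u\in\{\lambda^2,2\lambda^2,4\lambda^2,\dots\}$, except with probability $\sum_u2ne^{-cu}=o(1)$. Hence the lead is at least $\lambda^2/2+(s-s_*)/2$ for all $s\ge s_*$. So $\hat\varphi\to\varphi^{i_*}$, and (2) gives $Y/\tau\to\varphi^{i_*}$. This proves (b). Lemma C.1 forbids an image from being active everywhere at time $k_-$, so also $s_*\ge cs_n$.

**Shares before capture.** Up to $s_*$, each image born when $g\ge1$ has been active for at most $\lambda^{o(1)}$ units of $v$. This includes the winning seed. At time $s$, such an interval has $s$-length at most $s\lambda^{-1+o(1)}$. By Lemma C.1, each image born when $g<1$ is active for an $s$-length $O(\Lambda)$. Times $s\le1$ contribute at most 1 to $\int w_i\,ds$, and inactive times have $w_i<1/S$. So $a_i\le\lambda^{-1+o(1)}$ for $2\ell\le s\le s_*$, which proves (a). ∎

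## E Proof of Theorem 4.1

Constants here depend on the fixed parameters of the theorem. They do not depend on the small numbers $\varepsilon,\delta$ chosen below, except where indicated. For binary images, $H_i(x)=\langle Y,\varphi^i\rangle_{\Omega_x}$.

**Typical paths.** Use a time grid of mesh $\bar\tau m^{-3}$. Fix $\epsilon_1>0$ with $(1-\epsilon_1)h>R$, and fix a small $\tau_0>0$. Call the path *typical* up to a given time if, until then, no coordinate moves by more than $1/m$ within a grid interval, and the following hold at all grid times.

1. In every window, $\sum_y|Y_y|\le Cm$. This sum is at most $Rm/4$ when $\tau\le\tau_0$.
2. For $\tau\ge\tau_0$, every box of at least $\varepsilon m$ pixels contains at least $c\varepsilon m$ pixels with $Y_y\ge1$.
3. For $\tau_0\le\tau\le\tau'-\delta$, every window contains at least $c_\delta m$ pixels with $Y_y(\tau)\ge1$ and $Y_y(\tau')\le0$.
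4. For $\tau\ge\tau_0$, at most $\epsilon_1m$ pixels have $|Y_y|\le m^{-1/2}$.

Whp the path is typical up to $\bar\tau$. The drift is bounded by 1, so all the conditions except the last follow from concentration for the independent $W_y$. Under Wiener measure, condition 4 fails with probability at most $e^{Cm}(Cm^{-1/2})^{\epsilon_1m}$. The density of $Y$ with respect to Wiener measure has second moment at most $e^{|\mathbb T|\bar\tau}$. So Cauchy–Schwarz shows that condition 4 also holds whp.

**Matches.** Partition $\mathbb T$ into boxes of side about $\ln L$, and delete the interactions that cross between boxes. The resulting measure $\nu$ is a product over boxes, and $|\ln(\mu/\nu)|\le Cm/\ln L$. Put $\omega=m/\sqrt{\ln L}$.

Take a typical path and a point $p=(x,\tau)$ at a grid time $\tau\ge\tau_0$. Define
$$\nu_p(\varphi)\propto e^{\alpha\langle Y(\tau),\varphi\rangle_{\Omega_x}}\nu(\varphi),\qquad \mathcal L_p=\ln(\nu_p/\nu),$$
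with $\alpha>0$ chosen so that $D_{KL}(\nu_p\|\nu)=\ell-\omega$.

Such an $\alpha$ exists and lies in $[c,m^{2/3}]$. Indeed, the divergence is continuous and increasing in $\alpha$, and condition 1 bounds it by $C\alpha m$. At $\alpha=m^{2/3}$, condition 4 shows that $\nu_p$ fixes $(1-\epsilon_1)m$ pixels with probability $1-o(1)$. That pattern has $\nu$-probability at most $e^{-(1-\epsilon_1)hm}$, so the divergence then exceeds $\ell$.

Under $\nu_p$, the variable $\mathcal L_p$ is a sum of independent terms, one for each box. A box of $k$ pixels contributes a term with second moment $O(k^2)$. So $\operatorname{Var}\mathcal L_p\le Cm(\ln L)^d=o(\omega^2)$. Chebyshev's inequality and a change of measure give
$$\mu(\mathcal L_p\ge\ell-2\omega)\ge e^{\omega/2}/n .$$

This event is a half-space in the pixels of one window, and there are at most $|\mathbb T|2^{(m+1)^2}$ such half-spaces. By a union bound, whp every one of them with measure at least $e^{\omega/2}/n$ contains a training image. On this event, $w_i(p)\ge1/m$ implies
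$$\mathcal L_p(\varphi^i)\ge\ell-2\omega-\alpha\ln m\ge\ell-3\omega .$$
Say that $\varphi^i$ *matches* at $p$ if $\mathcal L_p(\varphi^i)\ge\ell-3\omega$. Before $\tau_0$, condition 1 gives $w_i<1/m$ for every $i$.

**An independent image rarely matches twice.** Call $p,p'$ *far* if their pixels are at least $\varepsilon L$ apart or their times are at least $\delta$ apart. Take $\varepsilon\le c_\delta$, and let $p$ be the earlier point. By condition 2 or 3, there are $c\varepsilon m$ pixels at which the tilting field of $\nu_p$ is at least $c$ and that of $\nu_{p'}$ is at most 0.

Choose a positive fraction of these pixels, no two of which interact, and condition on all the other pixels. The chosen pixels are then independent under both measures. At each one, the two laws are separated in total variation by a constant. Hence $\sum_\varphi\sqrt{\nu_p\nu_{p'}}\le e^{-c\varepsilon m}$. Markov's inequality for $e^{(\mathcal L_p+\mathcal L_{p'})/2}$ now yields
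$$\mu(\text{match at both }p\text{ and }p')\le n^{-1}e^{-c_1\varepsilon m+o(m)}. \tag{14}$$

**Removing one training image.** Let $\hat\varphi^{-i}$ be the denoiser built without image $i$. Let $\mathbb P_{-i}$ be the joint law of all the data and the path when the sampler uses this denoiser. Under $\mathbb P_{-i}$, the image $\varphi^i$ is independent of the path. Put
$$\mathcal E_i(t)=\int_0^t\|\hat\varphi-\hat\varphi^{-i}\|^2d\tau\le4\int_0^t\sum_xw_i(x)^2\,d\tau .$$

Suppose that no two matches of image $i$ before the grid time $t$ are far. Weights change by a factor of at most $e^2$ within a grid interval. So, on the events above,
$$\mathcal E_i(t)\le C\varepsilon^d\delta m+O(1)\le\mathcal E_0:=C'\varepsilon^2\delta m. \tag{15}$$

By Girsanov's theorem, $\ln(d\mathbb P/d\mathbb P_{-i})$ up to time $t$ equals $\mathcal E_i(t)/2$ plus a $\mathbb P$-martingale with quadratic variation $\mathcal E_i(t)$. The exponential martingale inequality therefore gives, for any event $E$ determined by the data and the path up to $t$,
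$$\mathbb P\big(E,\ \mathcal E_i(t)\le\mathcal E_0\big)\le e^{u}\,\mathbb P_{-i}(E)+n^{-2},\qquad u=\tfrac12\mathcal E_0+2\sqrt{\mathcal E_0\ell}\le C\sqrt\delta\,\varepsilon m. \tag{16}$$
Choose $\delta$ so that $u\le c_1\varepsilon m/2$. Then choose $\varepsilon\le c_\delta$ so small that $u\le\zeta\ell/2$.

Apply (16) to the event that the path is typical up to $t$ and image $i$ has two far matches by time $t$. By (14), the bound is $n^{-1}e^{-c_1\varepsilon m/2+o(m)}+n^{-2}$. Its sum over all images and all grid times tends to zero.

If some image had two far matches, then (15) would hold at the first grid time at which it did. We have just shown that this has probability $o(1)$. So whp no image has two far matches, and $\mathcal E_i(\bar\tau)\le\mathcal E_0$ for every $i$.

Finally, apply (16) to $E=\{\varphi^i\in F(Y(\bar\tau))\}$, for which $\mathbb P_{-i}(E)\le n^{-1-\zeta}$. Summing over $i$ gives
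$$\mathbb P\big(\exists i:\varphi^i\in F(Y(\bar\tau))\big)\le n^{-\zeta/2}+n^{-1}+o(1)\to0 .\qquad∎$$
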